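# When Does the Balance Number Yield a Balance Point? – Gaussian Linear Objectives on a Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the balance space approach a decision maker prescribes proportions among the deviations of $m$ objectives from their optimal values. The proportions are attained exactly when the weight vector times its apportioned balance number is a balance point. We ask for how many criteria this is typical. For independent standard Gaussian linear objectives on an arbitrary compact convex set, the answer is governed by one number $D$: the squared mean of the support function, centered at the Steiner point, divided by its variance. If $D\ge2$, the number of criteria at which equal proportions first fail with probability above $1/2$ lies between $cD/\log^2D$ and $CD$. Both orders are attained. For powers of a fixed convex set we find a sharp threshold, which for the $n$-cube is $n=2(\pi-1)m\log m$. For fixed $m$ and $D\to\infty$ we determine the limiting set of attainable proportions. It does not depend on the feasible set, and for three criteria it covers about 53.5% of the weight simplex.

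## 1 Introduction

Galperin's balance space approach [5] describes a multicriteria problem through the deviations of the objectives from their individual minima. Ehrgott [4] studied the variant in which a decision maker chooses the proportions among these deviations, and asked when every choice leads to a balance point. In this paper we ask when a given choice does so in a typical problem.

This section contains the definitions and a review of earlier work. Section 2 relates the question to the deletion of single objectives, and Section 3 locates the min-max solution. The main results are proved in Section 4. Section 5 deals with their sharpness, and Section 6 names some open questions.

Let $X\subset\mathbb R^n$ be compact and let $f_1,\dots,f_m$, $m\ge2$, be continuous objectives to be minimized. Put
$$c_i^0=\min_{x\in X}f_i(x),\qquad d_i(x)=f_i(x)-c_i^0,\qquad d(x)=(d_1(x),\dots,d_m(x)).$$
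The problem is *balanced* if $d(x)=0$ for some $x\in X$. The *balance set* $\Upsilon$ consists of the componentwise minimal elements of $d(X)$, called *balance points*. For weights $\lambda>0$ the *apportioned balance number* is, by [4, Theorem 2],
$$\eta_0(\lambda)=\min_{x\in X}\max_{1\le i\le m}\frac{d_i(x)}{\lambda_i}.\tag{1}$$
For $\lambda=\mathbf 1=(1,\dots,1)$ this is the *balance number* $\eta_0$.

**Definition 1** *A weight vector $\lambda>0$ is exact if $\eta_0(\lambda)\lambda\in\Upsilon$.*

Exactness means that every solution of (1) has the proportions the decision maker asked for. It is unaffected by scaling $\lambda$. In an *exhaustive* balance set [4] all positive weight vectors are exact. Ehrgott relates this property to connectedness of $\Upsilon$ for $m=2$, and gives a sufficient condition for $m\ge3$. We will see in Proposition 1 that for $m\ge3$ an unbalanced problem is never exhaustive if even one objective has a unique minimizer. It is therefore natural to ask which weights are exact in a generic problem, beginning with the equal weights from which the interactive procedure of [4] starts.

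We use the following model. The set $X$ is compact and convex and has more than one point. The objectives are $f_i(x)=-\langle a_i,x\rangle$, where $a,a_1,a_2,\dots$ are independent standard Gaussian vectors. With the support function $h(a)=\max_{x\in X}\langle a,x\rangle$ we have
$$d_i(x)=d(a_i,x),\qquad d(a,x):=h(a)-\langle a,x\rangle .$$
Translating $X$ does not change the deviations. We therefore assume that the Steiner point $\mathbb E\nabla h(a)=\mathbb E[h(a)a]$, which belongs to $X$, is the origin.

**Definition 2** *Let $w=\mathbb Eh(a)$ and $\sigma^2=\operatorname{Var}h(a)$. The balance dimension of $X$ is $D=w^2/\sigma^2$. The critical number $m^*(X)$ is the smallest $m\ge2$ for which $\mathbf 1$ is exact with probability less than $1/2$.*

Our main result is that for every such $X$ with $D\ge2$,
$$c\,\frac{D}{\log^2D}\le m^*(X)\le C\,D,\tag{2}$$
and that neither side can be improved as a function of $D$. The balance dimension can be far smaller than the dimension. For lotteries over $n$ alternatives it is of order $\log^2n$.

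Several lines of work are related to this. In bargaining theory the balance number corresponds to the equal-loss solution [3], and the failure of such ray solutions to be Pareto optimal for three or more players is classical [15]. Random linear objectives have been used to count Pareto optimal points, see [9]. The closest probabilistic results concern support vector machines. All $m$ constraints of the Euclidean maximum margin problem with standard Gaussian data are active above the threshold $n=2m\log m$ [1, 10]. We borrow the leave-one-out idea of those papers. Their constraints have fixed right hand sides, whereas ours contain the optimal values $c_i^0$, which depend on the same data. The fluctuation of these values is what brings $\sigma$ into (2).

For symmetric sets, $1/D$ is the normalized variance of Paouris and Valettas [13, 14]. They show that random projections of $X$ contain almost maximal balls in dimensions up to a multiple of $D$. In that problem $D$ is only a lower bound, and it is far from sharp for the cross-polytope; see [11], and [12] for a general description of the inradius. For exactness, (2) shows that $D$ is the correct parameter for every convex set, up to the logarithms. We know of no earlier estimate of the probability of exactness.

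Throughout, $|\cdot|$ is the Euclidean norm, $R=\max_{x\in X}|x|$, and $A$ is the matrix with rows $a_1,\dots,a_m$. The letters $c,C$ denote positive absolute constants which may change from line to line. Besides the Gaussian Poincaré and concentration inequalities we use the following results, in which $g$ and $H$ are standard Gaussian vectors.

**(A)** (Paouris and Valettas [13]) If $F$ is convex and square integrable, then $\mathbb P(F(a)\le\mathbb EF-y)\le2\exp(-cy^2/\operatorname{Var}F)$ for all $y>0$.

**(B)** (Chevet and Gordon, see [7]) We have $\mathbb E\max_{x\in X}|Ax|\le w+R\sqrt m$. If $\Theta$ is a compact set of unit vectors in $\mathbb R^n$ and $Q\subset\mathbb R^m$ is compact, then
$$\mathbb E\min_{\vartheta\in\Theta}\max_{y\in Q}\langle y,A\vartheta\rangle\ge\mathbb E\max_{y\in Q}\langle g,y\rangle-\max_{y\in Q}|y|\cdot\mathbb E\max_{\vartheta\in\Theta}\langle H,\vartheta\rangle .$$

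**(C)** (Talagrand [16]) A random vector $Z$ whose law has relative entropy $\mathcal H$ with respect to the standard Gaussian law can be coupled with $g$ so that $\mathbb E|Z-g|^2\le2\mathcal H$.

**(D)** (Zalgaller [17]) Let $X\subset\mathbb R^n$ be a convex body and $1\le k<n$. For almost every $k$-dimensional subspace, no translate of it lies in a supporting hyperplane of $X$ and contains a segment of $X$.

## 2 Exact Weights and Slack Objectives

We begin with the observation that motivates the model. It needs neither convexity nor randomness.

**Proposition 1** *Let $m\ge3$ and let $f_1$ have a unique minimizer. If every $\lambda>0$ is exact, then the problem is balanced.*

**Proof:**
Fix $j$, and put $\lambda_j=1$ and $\lambda_i=\delta$ for $i\ne j$. Exactness gives a point $x$ with $d_i(x)=\delta d_j(x)$ for all $i\ne j$. Letting $\delta\to0$, compactness yields a common minimizer of all objectives other than $f_j$. For $j=2$ and $j=3$ this point must be the minimizer of $f_1$, which therefore minimizes every objective. □

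From now on we work in the Gaussian model with a fixed $\lambda>0$. For a nonempty index set $J$ let $\eta_J$ be the value of (1) when only the objectives in $J$ are kept. We write $-i$ for $\{1,\dots,m\}\setminus\{i\}$.

**Lemma 1** *Almost surely each of these problems has a unique solution $x_J$. Let $x^*$ be the solution of the full problem, and call $i$ slack if $d_i(x^*)<\lambda_i\eta_0(\lambda)$. Then almost surely:*

1. *$\lambda$ is exact if and only if no index is slack.*
2. *The index $i$ is slack if and only if $d_i(x_{-i})<\lambda_i\eta_{-i}$. In this case $x^*=x_{-i}$ and $\eta_0(\lambda)=\eta_{-i}$.*

**Proof:**
Passing to the span of $X$, we may assume that $X$ has interior points. Suppose a segment of solutions exists. Let $\bar x$ be its midpoint and let $I$ be the set of indices attaining the maximum at $\bar x$. Each $d_i$, $i\in I$, is affine and is maximal over the segment at $\bar x$, so it is constant there. Thus the segment is parallel to $E=\bigcap_{i\in I}a_i^\perp$. If $|I|\ge n$, then $E=\{0\}$ almost surely, which is impossible.

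Let $|I|<n$. No point of $X$ strictly improves all objectives in $I$ over $\bar x$. By separation, $\bar x$ maximizes $\langle\sum_{i\in I}v_ia_i,\cdot\rangle$ on $X$ for some $v\ge0$, $v\ne0$. The $a_i$, $i\in I$, are almost surely linearly independent, so $\bar x+E$ lies in a supporting hyperplane. Since $E$ is uniformly distributed for each fixed $I$, this has probability zero by (D).

The only point with $d(x)\le\eta_0(\lambda)\lambda$ is now $x^*$, which gives the first claim. If $i$ is slack, then $x^*$ solves the problem without $i$ locally, and hence globally by convexity. Conversely, if $d_i(x_{-i})<\lambda_i\eta_{-i}$, then adding objective $i$ changes neither the solution nor the value. □

The point $x_{-i}$ is independent of $a_i$, so Lemma 1 gives upper bounds for the probability of failure. The next lemma gives lower bounds. It is a case of a counting argument known from random sampling and scenario optimization [2, 6].

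**Lemma 2** *Let $\lambda=\mathbf 1$ and $q(x,\eta)=\mathbb P(d(a,x)<\eta)$. For every $q_0>0$,*
$$\mathbb P\big(\mathbf 1\text{ is exact and }q(x^*,\eta_0)\ge q_0\big)\le\frac1{(m+1)q_0}.$$

**Proof:**
Take $m+1$ objectives and let $E_i$ be the event that $i$ is the only slack index. These events are disjoint and equally likely. By Lemma 1, $E_{m+1}$ occurs exactly when $\mathbf 1$ is exact for the first $m$ objectives and $d(a_{m+1},x^*)<\eta_0$. Hence the expectation of $q(x^*,\eta_0)$ over the event of exactness is at most $1/(m+1)$. □

We conclude the section with some properties of a single random objective.

**Lemma 3**

1. *For $x\in X$ the deviation $d(a,x)$ has mean $w$ and variance $\sigma^2+|x|^2$.*
2. *$\sigma\le R\le\sqrt{2\pi}\,w$ and $R^2\log(2+D)\le Cw^2$. In particular $D\ge1/(2\pi)$.*
3. *$\mathbb E(h(a)-w)^4\le Cw^2\sigma^2$.*

**Proof:**
The first claim follows from $\mathbb E[h(a)a]=0$. Since $h$ is $R$-Lipschitz, $\sigma\le R$. Choose $x\in X$ with $|x|=R$. Then $h(a)\ge\max\{0,\langle a,x\rangle\}$, so $w\ge R/\sqrt{2\pi}$ and
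$$\sigma^2\ge w^2\,\mathbb P(\langle a,x\rangle\ge2w)\ge cw^2e^{-4w^2/R^2}.\tag{3}$$
This proves the second claim.

Let $Z=h(a)-w$, so that $Z\ge-w$. The event $Z\le4w$ contributes at most $16w^2\sigma^2$ to $\mathbb EZ^4$. By Gaussian concentration its complement contributes at most
$$(\mathbb EZ^8)^{1/2}\,\mathbb P(Z>4w)^{1/2}\le CR^4e^{-4w^2/R^2},$$
and this is at most $Cw^2\sigma^2$ by (3). □

## 3 Locating the Min-Max Solution

By Lemma 3, a new objective is unlikely to be slack if $|x^*|$ is small compared with the gap between $w$ and the balance number. In this section we estimate both quantities. We assume that
$$\max_i\lambda_i=1,\qquad|\mathbf 1-\lambda|\le1-\kappa\tag{4}$$
for some $0<\kappa\le1$, and write $C_\kappa,c_\kappa$ for constants depending only on $\kappa$.

There is a unique $t\in(0,1)$ for which $u=\mathbf 1-t\lambda$ is a unit vector. From $u=(1-t)\mathbf 1+t(\mathbf 1-\lambda)$ we get $1\le(1-t)\sqrt m+1-\kappa$. Also $\sum_i\lambda_i\ge m-\sqrt m\ge m/4$. Hence
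$$u_i\ge\frac\kappa{\sqrt m},\qquad\langle u,\lambda\rangle\ge\frac{\kappa\sqrt m}4.\tag{5}$$
For equal weights $t=1-1/\sqrt m$. Let $G=A^Tu$, which is a standard Gaussian vector.

**Proposition 2** *Assume (4) and let $0<\varepsilon\le(\kappa/80)^2$. Outside an event of probability at most $Cm/(\varepsilon^2D)$,*
$$|\eta_0(\lambda)-tw|\le C_\kappa\frac{\varepsilon w}{\sqrt m},\qquad d(G,x^*)\le C_\kappa\varepsilon w,\qquad|x^*|^2\le C_\kappa\varepsilon w^2.\tag{6}$$
*Outside a further event of probability at most $e^{-m/288}$,*
$$|x^*|^2\le C_\kappa\frac{\varepsilon w^2}m.\tag{7}$$

**Proof:**
We may assume that $m/(\varepsilon^2D)$ is smaller than a suitable absolute constant. Put $r=\sqrt\varepsilon$, $\theta=\eta_0(\lambda)-tw$ and $b=(h(a_i)-w)_{i\le m}$. For $z\in u^\perp$ define the convex functions
$$F(z)=h(A^T(u+z)),\qquad\Psi(z)=F(z)-w-\langle u+z,b\rangle .$$
The minimax theorem gives
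$$\eta_0(\lambda)=\max_{v\ge0,\ v\ne0}\frac{\sum_iv_ih(a_i)-h(A^Tv)}{\langle v,\lambda\rangle}.\tag{8}$$
Normalizing $\langle v,u\rangle=1$ and using $\mathbf 1=u+t\lambda$, we obtain
$$\theta=\max\Big\{\frac{-\Psi(z)}{\langle u+z,\lambda\rangle}:z\in u^\perp,\ u+z\ge0\Big\}.\tag{9}$$

**1. The value.** We use a volume argument in the spirit of [11]. Let $B_\rho$ be the ball of radius $\rho$ about $0$ in $u^\perp$, and put
$$S=\{z\in B_r:F(z)\le(1+2\varepsilon)w\},\qquad T=\{z\in B_{10r}:F(z)<w\sqrt{1+|z|^2}-\varepsilon w\}.$$
For fixed $z$, the variable $F(z)$ has the law of $\sqrt{1+|z|^2}\,h(a)$. By the inequalities of Chebyshev and Markov, outside an event of probability $Cm/(\varepsilon^2D)$,
$$|b|\le\varepsilon w,\qquad h(G)\le(1+\varepsilon)w,\qquad\operatorname{vol}S\ge\tfrac12\operatorname{vol}B_r .$$
By (A), each $z\in B_{10r}$ lies in $T$ with probability at most $2e^{-c\varepsilon^2D}$. Hence $\operatorname{vol}T<2^{-m}\operatorname{vol}B_r$, except with probability $20^me^{-c\varepsilon^2D}\le C/(\varepsilon^2D)$. We assume all four inequalities from now on.

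Let $z_0\in B_{10r}$. The set $(z_0+S)/2\subset B_{10r}$ has volume at least $2^{-m}\operatorname{vol}B_r$. So there is $z\in S$ with $z'=(z_0+z)/2\notin T$. Convexity and $\sqrt{1+y}\ge1+y/3$ for $0\le y\le1$ give
$$F(z_0)\ge2F(z')-F(z)\ge w\big(1-4\varepsilon+\tfrac23|z'|^2\big).$$
Since $|\langle u+z_0,b\rangle|\le2\varepsilon w$, we get $\Psi\ge-6\varepsilon w$ on $B_{10r}$. If $|z_0|=10r$, then $|z'|\ge4.5r$ and $\Psi(z_0)\ge7\varepsilon w$. As $\Psi(0)\le2\varepsilon w$, convexity shows that $\Psi>0$ outside $B_{10r}$.

On $B_{10r}$ we have $\langle u+z,\lambda\rangle\ge\kappa\sqrt m/8$ by (5). Now (9), with the choice $z=0$ for the lower bound, yields
$$-\frac{8\varepsilon w}{\kappa\sqrt m}\le\theta\le\frac{48\varepsilon w}{\kappa\sqrt m}.$$

**2. The slacks.** Let $s=\eta_0(\lambda)\lambda-d(x^*)\ge0$. Then
$$Ax^*=wu+b-\theta\lambda+s,\qquad\langle G,x^*\rangle=w+\langle u,b\rangle-\theta\langle u,\lambda\rangle+\langle u,s\rangle .$$
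Therefore $\langle G,x^*\rangle\ge(1-C_1\varepsilon)w$, where $C_1$ depends only on $\kappa$. Comparison with $h(G)\le(1+\varepsilon)w$ gives the second estimate in (6), and also $\langle u,s\rangle\le C_\kappa\varepsilon w$. By (5), $\|s\|_1\le C_\kappa\varepsilon w\sqrt m$. With $\Pi=I-uu^T$ we conclude that
$$\|\Pi Ax^*\|_1=\|\Pi(b-\theta\lambda)+s-\langle u,s\rangle u\|_1\le C_\kappa\varepsilon w\sqrt m.\tag{10}$$

**3. A cap containing the solution.** The set $Y=\{x\in X:\langle G,x\rangle\ge(1-C_1\varepsilon)w\}$ depends only on $G$ and contains $x^*$. Let $H$ be an independent standard Gaussian vector and put $W=\mathbb E_H(\sup_{x\in Y}\langle H,x\rangle)_+$. For $x\in Y$,
$$r\langle H,x\rangle\le h(G+rH)-(1-C_1\varepsilon)w.$$
The variable $\mathbb E_H|h(G+rH)-\sqrt{1+\varepsilon}\,w|$ has second moment at most $2\sigma^2$. It is thus at most $\varepsilon w$, except with probability $2/(\varepsilon^2D)$. When it is,
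$$W\le(C_1+2)rw.\tag{11}$$
Every $x\in Y$ satisfies $|x|/\sqrt{2\pi}=\mathbb E\langle H,x\rangle_+\le W$. This completes (6).

**4. The norm.** Condition on a value of $G$ satisfying (11). The matrix $\Pi A$ is independent of $G$. Let
$$\rho=\frac{12(C_1+2)rw}{\sqrt m},\qquad\Theta=\{x/|x|:x\in Y,\ |x|\ge\rho\}.$$
If $\Theta$ is empty we are done. Otherwise $\mathbb E\max_{\vartheta\in\Theta}\langle H,\vartheta\rangle\le W/\rho\le\sqrt m/12$. Apply (B) with $Q=\Pi[-1,1]^m$. Since
$$\mathbb E\|\Pi g\|_1=\sqrt{2/\pi}\sum_i\sqrt{1-u_i^2}\ge\sqrt{2/\pi}\,(m-1)\ge m/3,$$
the mean of $\min_{\vartheta\in\Theta}\|\Pi A\vartheta\|_1$ is at least $m/4$. This minimum is a $\sqrt m$-Lipschitz function of the matrix. So it is at least $m/6$, except with probability $e^{-m/288}$. In that case either $|x^*|<\rho$, or (10) gives $|x^*|\le C_\kappa\varepsilon w/\sqrt m$. Both imply (7). □

## 4 The Critical Number of Criteria

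We can now prove the main results. The first says that weights satisfying (4) are typically exact when $m$ is small compared with $D/\log^2D$.

**Theorem 1** *If $D\ge2$ and $\lambda$ satisfies (4), then*
$$\mathbb P(\lambda\text{ is not exact})\le C_\kappa\,\frac{(m+\log^3D)\log^2D}D .$$

**Proof:**
We may assume $m\le D$. Let $\delta>0$ be a small constant depending on $\kappa$. Put $\varepsilon=\delta/\log D$ if $m\ge288\log D$, and $\varepsilon=\delta/(m\log D)$ otherwise. In both cases $m/(\varepsilon^2D)$ is bounded by an expression of the asserted form. We may thus assume that it is at most $1$, so that $\sigma^2\le\varepsilon^2w^2/m$.

We use Proposition 2, with (7) in the first case and the last estimate of (6) in the second. Note that $t\lambda_iw=w-wu_i$, and recall (5). Outside an event of probability $Cm/(\varepsilon^2D)+1/D$, we obtain
$$\sigma^2+|x^*|^2\le\frac{C_\kappa\delta w^2}{m\log D},\qquad\lambda_i\eta_0(\lambda)\le w-\frac{\kappa w}{2\sqrt m}\quad(i=1,\dots,m),\tag{12}$$
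with $C_\kappa$ independent of $\delta$.

Suppose (12) holds and $i$ is slack. By Lemma 1, $x_{-i}$ satisfies the first inequality in (12), and $d(a_i,x_{-i})\le w-\kappa w/(2\sqrt m)$. Condition on the objectives other than $i$, and apply (A) and Lemma 3 to the convex function $d(\cdot,x_{-i})$. The probability of this event is at most
$$2\exp(-c_\kappa\delta^{-1}\log D)\le2D^{-2}$$
for small $\delta$. Summing over $i$ finishes the proof. □

Once $m$ is large compared with $D$, every prescribed weight vector typically fails. In fact no feasible point, efficient or not, has the required proportions.

**Theorem 2** *For every fixed $\lambda>0$,*
$$\mathbb P(\lambda\text{ is exact})\le\mathbb P\big(d(x)\in\mathbb R\lambda\text{ for some }x\in X\big)\le2e^{-cm/D}.$$

**Proof:**
The first inequality is clear. The second event is inherited by subfamilies of objectives, and disjoint subfamilies are independent. Since $D\ge1/(2\pi)$, it suffices to bound its probability by $1/2$ for all $\lambda>0$ and all $m\ge C_0D$, with $C_0$ a large absolute constant.

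The idea is to test the equations $d_i(x)=\eta\lambda_i$ against multipliers that are correlated with the optimal values but uncorrelated with the $a_i$. Put
$$\psi=\frac{h(a)-w}\sigma,\qquad\xi=\psi+\gamma,$$
where $\gamma$ is an independent standard normal variable. Then
$$\mathbb E\xi=0,\quad\mathbb E\xi^2=2,\quad\mathbb E\xi\psi=1,\quad\mathbb E[\xi a]=0.$$
By Lemma 3, both $\mathbb E\xi^4$ and $\mathbb E\xi^2\psi^2$ are at most $CD$. Let $\psi_i,\xi_i$ be the corresponding variables for $a_i$, with independent $\gamma_i$.

**1. A multiplier estimate.** We claim that
$$\mathbb E\,h\Big(\sum_i\xi_ia_i\Big)\le Cw\sqrt m.\tag{13}$$
Let $p$ be the density of $\xi$ and $\varphi$ the standard normal density. Given $\xi=y$, the vector $a$ has density $\varphi(y-\psi)/p(y)\le1/p(y)$ with respect to the Gaussian law. Its relative entropy is therefore at most $\log(1/p(y))$. Applying (C) conditionally, we obtain a standard Gaussian vector $g$, independent of $\xi$, such that
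$$\mathbb E\,\xi^2|a-g|^2\le2\int y^2p(y)\log\frac1{p(y)}\,dy .$$
With $p_0(y)=(1+y^2)^{-2}$ we have $p\log(1/p)\le p\log(1/p_0)+p_0$. The integral is thus at most $2\,\mathbb E\,\xi^2\log(1+\xi^2)+\pi/2$. Jensen's inequality for the probability measure $\frac12\xi^2d\mathbb P$ gives
$$\mathbb E\,\xi^2\log(1+\xi^2)\le2\log(1+\tfrac12\mathbb E\xi^4)\le C\log(2+D).$$

Take independent copies $(a_i,\xi_i,g_i)$ of this coupling. The vectors $\xi_i(a_i-g_i)$ are independent and centered. Given the $\xi_i$, the sum $\sum_i\xi_ig_i$ is $(\sum_i\xi_i^2)^{1/2}$ times a standard Gaussian vector. Hence
$$\mathbb E\,h\Big(\sum_i\xi_ia_i\Big)\le\mathbb E\,h\Big(\sum_i\xi_ig_i\Big)+R\,\mathbb E\Big|\sum_i\xi_i(a_i-g_i)\Big|\le w\sqrt{2m}+CR\sqrt{m\log(2+D)} .$$
Lemma 3 now gives (13).

**2. The test.** Suppose $d(x)=\eta\lambda$, that is, $\sigma\psi_i=\langle a_i,x\rangle-w+\eta\lambda_i$ for all $i$. Multiply by $\xi_i$ and sum. Since $|\eta|\,|\lambda|=|d(x)|$,
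$$\sigma\sum_i\xi_i\psi_i\le h\Big(\sum_i\xi_ia_i\Big)+w\Big|\sum_i\xi_i\Big|+\frac{|\sum_i\xi_i\lambda_i|}{|\lambda|}\,\max_{x'\in X}|d(x')|.\tag{14}$$
The first two terms on the right are nonnegative and have mean at most $Cw\sqrt m$. The quotient has second moment $2$. By (B) and Lemma 3,
$$\mathbb E\max_{x'\in X}|d(x')|\le\sqrt{m(w^2+\sigma^2)}+w+R\sqrt m\le Cw\sqrt m .$$
So, with probability at least $3/4$, the right side of (14) is at most $C_2w\sqrt m$ for an absolute constant $C_2$.

On the other hand $\sum_i\xi_i\psi_i$ has mean $m$ and variance at most $CmD$. If $C_0$ is large, it is at least $m/2$ with probability at least $3/4$. When both events occur, (14) forces $m\le4C_2^2D$. For $C_0>4C_2^2$ there is therefore no such $x$, with probability at least $1/2$. □

Applying the two theorems to equal weights, and adjusting $c$ for bounded $D$, we obtain (2).

**Corollary 1** *If $D\ge2$, then $cD/\log^2D\le m^*(X)\le CD$.*

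**Example 1** Let $X$ be the standard simplex in $\mathbb R^n$, the set of lotteries over $n$ alternatives. The maximum of $n$ independent standard normal variables has mean asymptotic to $\sqrt{2\log n}$ and variance of order $1/\log n$. Centering at the Steiner point lowers the variance by $1/n$. So $D$ is of order $\log^2n$, and for large $n$
$$c\Big(\frac{\log n}{\log\log n}\Big)^2\le m^*(X)\le C\log^2n .$$
Thus $\exp(m^{1/2+o(1)})$ alternatives are needed, and suffice, to spread the deviation equally over $m$ criteria with high probability.

Condition (4) may look like an artifact of the proof. The next result shows that, for a fixed number of criteria, it describes the true boundary.

**Theorem 3** *Fix $m$ and $\lambda>0$, and consider any sequence of feasible sets with $D\to\infty$. The probability that $\lambda$ is exact tends to $1$ if*
$$\sum_{i=1}^m\Big(1-\frac{\lambda_i}{\max_j\lambda_j}\Big)^2<1,\tag{15}$$
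*and tends to $0$ if the sum is greater than $1$.*

**Proof:**
The first claim follows from Theorem 1. For the second, normalize so that $\lambda_j=\max_i\lambda_i=1$, and put $v=\mathbf 1-\lambda$. Then $v\ge0$, $v_j=0$ and $|v|>1$. Use this $v$ in (8) for the problem without objective $j$. Since $h(a)/w\to1$ in probability, $\eta_{-j}/w$ is bounded below by a variable converging in probability to
$$\frac{\langle v,\mathbf 1\rangle-|v|}{\langle v,\lambda\rangle}=1+\frac{|v|^2-|v|}{\langle v,\lambda\rangle}>1 .$$
Given the other objectives, $d_j(x_{-j})/w$ has mean $1$ and variance at most $2R^2/w^2$, which tends to $0$ by Lemma 3. By Lemma 1, $j$ is slack with probability tending to $1$. □

**Example 2** By dominated convergence, the fraction of the weight simplex that is exact converges in probability to the fraction satisfying (15). For $m=2$ this is $1$, in agreement with [4].

For $m=3$ parametrize the third of the simplex on which $\lambda_1$ is largest by the ratios $(1:1-y_1:1-y_2)$, $y\in[0,1]^2$. The uniform distribution has density $2(3-y_1-y_2)^{-3}$, and (15) reads $|y|<1$. In polar coordinates the limiting fraction is
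$$\int_0^{\pi/2}\frac{d\phi}{(3-\cos\phi-\sin\phi)^2}=\frac17+\frac6{7\sqrt7}\arctan\sqrt7\approx0.535 .$$
For instance, the proportions $2:1:1$ are exact with probability tending to $1$, and $4:1:1$ with probability tending to $0$.

## 5 Product Sets and Sharpness of the Bounds

In this section $\lambda=\mathbf 1$. We first determine the threshold exactly for problems made of $N$ separate decisions, $X=K^N$. We then show that both sides of (2) are attained.

**Lemma 4** *Let $N\to\infty$ and $X=K^N$, where $K$ may depend on $N$ but has bounded diameter. Let $x\in X$ be such that $V=\sigma^2+|x|^2$ is at least a fixed positive multiple of $N$. If $z\to\infty$ and $z=o(\sqrt N)$, then*
$$\log q(x,w-z\sqrt V)=-(1+o(1))\,z^2/2,$$
*uniformly in such $x$.*

**Proof:**
The variable $d(a,x)$ is a sum of $N$ independent terms, each a $(\operatorname{diam}K)$-Lipschitz function of a Gaussian vector. After centering they are uniformly subgaussian. Hence, for $|y|\le1$,
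$$\log\mathbb E\,e^{y(d(a,x)-w)}=y^2V/2+O(N|y|^3).$$
The Gärtner–Ellis theorem with speed $z^2$ gives the claim along any sequence of points $x$. □

For a fixed compact convex set $K$ with more than one point and Steiner point $0$, let $h_K,d_K,w_K,\sigma_K$ be defined as for $X$. Put
$$\mu_K^2=\mathbb E|\nabla h_K(a)|^2,\qquad\beta_K=\frac{2(\sigma_K^2+\mu_K^2)}{w_K^2}.$$

**Theorem 4** *Let $X=K^N$, $m\to\infty$ and $N/(m\log m)\to\beta\in(0,\infty)$. The probability that $\mathbf 1$ is exact tends to $1$ if $\beta>\beta_K$ and to $0$ if $\beta<\beta_K$. For the cube, $\beta_{[-1,1]}=2(\pi-1)$.*

**Proof:**
We have $w=Nw_K$ and $\sigma^2=N\sigma_K^2$, so $m/D=O(1/\log m)$. Apply Proposition 2 with $\varepsilon=(\log m)^{-1/4}$. With probability tending to $1$,
$$w-\eta_0=(1+o(1))\frac w{\sqrt m},\qquad d(G,x^*)=o(N).\tag{16}$$
For $k>0$ put
$$\phi_k(g)=\max_{y\in K}\Big(\big|\,|y|^2-|\nabla h_K(g)|^2\big|-k\,d_K(g,y)\Big).$$
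These functions are nonnegative and uniformly bounded. As $k\to\infty$ they tend to $0$ wherever $\langle g,\cdot\rangle$ has a unique maximizer on $K$, hence almost everywhere. If $G_1,\dots,G_N$ are the blocks of $G$, then
$$\Big||x^*|^2-\sum_j|\nabla h_K(G_j)|^2\Big|\le\sum_j\phi_k(G_j)+k\,d(G,x^*).$$
The law of large numbers and (16), followed by $k\to\infty$, show that $|x^*|^2/N\to\mu_K^2$ in probability.

Thus, with probability tending to $1$, the pair $(x^*,\eta_0)$ lies in a deterministic set $\mathcal Z_m$ of pairs $(x,\eta)$ with $\eta<w$, on which uniformly
$$\frac{(w-\eta)^2}{\sigma^2+|x|^2}=(1+o(1))\frac{2\beta}{\beta_K}\log m .$$
By Lemma 4, $q=m^{-\beta/\beta_K+o(1)}$ on $\mathcal Z_m$. If $\beta<\beta_K$, Lemma 2 proves the claim.

Let $\beta>\beta_K$. If $(x^*,\eta_0)\in\mathcal Z_m$ and $i$ is slack, then $(x_{-i},\eta_{-i})\in\mathcal Z_m$ and $d_i(x_{-i})<\eta_{-i}$. So the probability of failure is at most $o(1)+m^{1-\beta/\beta_K+o(1)}$, which tends to $0$.

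For $K=[-1,1]$ we have $w_K^2=2/\pi$, $\sigma_K^2=1-2/\pi$ and $\mu_K^2=1$. □

The transition for these sets takes place at order $D/\log D$, midway between the bounds in (2). Both extremes occur as well.

**Theorem 5** *There is a sequence of feasible sets with $D\to\infty$ and $m^*\le CD/\log^2D$. There is another with $D\to\infty$ and $m^*\ge cD$.*

**Proof:**

**1. Products of simplices.** Fix a small $\delta>0$ and let $N\to\infty$. Let $K$ be the standard simplex with $L=\lfloor N^\delta\rfloor$ vertices, translated to have Steiner point $0$, and let $X=K^N$. Put $\ell=\sqrt{2\log L}$. As in Example 1, $w\le N\ell$ and $D$ is of order $N\ell^4$.

Take $m=\lceil80\delta N\rceil$ and $\varepsilon=c/\ell^2$ with $c$ a small absolute constant. By Proposition 2, outside an event of probability $C\delta$,
$$w-\eta_0\le\frac{2N\ell}{\sqrt m},\qquad d(G,x^*)\le\frac N{100\ell}.$$
The gap between the two largest of $L$ independent standard normal variables, multiplied by $\ell$, converges in law to a standard exponential variable. Since $e^{-1/2}>0.6$, with probability tending to $1$ at least $0.55N$ blocks of $G$ have a gap of at least $1/(2\ell)$.

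In such a block, putting weight less than $1/2$ on the best vertex contributes at least $1/(4\ell)$ to $d(G,x^*)$. This can happen in at most $N/25$ of them. Each of the others contributes at least $1/4-1/L\ge1/5$ to $|x^*|^2$. Therefore $|x^*|^2\ge N/10$, and
$$\frac{(w-\eta_0)^2}{\sigma^2+|x^*|^2}\le\frac{40N\ell^2}m\le\log N .$$
Lemma 4 gives $q(x^*,\eta_0)\ge N^{-1/2-o(1)}$. By Lemma 2, $\mathbf 1$ is exact with probability at most $C\delta+o(1)$. Fix $\delta$ so that $C\delta<1/4$. Then $m^*\le m$ for large $N$, and both $m$ and $D/\log^2D$ are of order $N$.

**2. A ball with two spikes.** Fix a large $k$. In $\mathbb R^n\times\mathbb R$ let $X$ be the convex hull of the centered ball of radius $n^{-1/2}$ in $\mathbb R^n$ and the points $(0,\pm1/k)$. Write $a_i=(a_i',g_i)$. As $n\to\infty$,
$$h(a_i)=\max\{|a_i'|/\sqrt n,\ |g_i|/k\}\to1+\zeta_i,\qquad\zeta_i=(|g_i|/k-1)_+,$$
in mean square. Put $\nu=\mathbb E\zeta_1^2$, which tends to $0$ as $k\to\infty$. Since $\nu/2\le\operatorname{Var}\zeta_1\le\nu$, the balance dimension is of order $1/\nu$ for large $n$.

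On $(0,\infty)$ the density of $\zeta_1$ is proportional to $e^{-k^2(1+y)^2/2}$. The law obtained by weighting it with $y^2$ is stochastically decreasing in $k$. Hence
$$\mathbb E\zeta_1^2g_1^2=k^2\,\mathbb E\zeta_1^2(1+\zeta_1)^2\le Ck^2\nu.$$

Let $\Gamma=(\langle a_i',a_j'\rangle/n)_{i,j\le m}$ and $M=(h(a_i))_{i\le m}$. Suppose there are $\eta$ and $v$ with
$$\Gamma v=M-\eta\mathbf 1,\qquad v^T\Gamma v=1,\qquad v>0,\qquad\Big|\sum_iv_ig_i\Big|<k.\tag{17}$$
Then $x=(\frac1n\sum_iv_ia_i',0)$ belongs to $X$, satisfies $d(x)=\eta\mathbf 1$, and has $\langle A^Tv,x\rangle=1=h(A^Tv)$. So $x$ minimizes $\sum_iv_id_i$. Consequently $\eta\mathbf 1\in\Upsilon$ and $\eta=\eta_0$, that is, $\mathbf 1$ is exact.

In the limit $n\to\infty$ we have $\Gamma=I$ and $M=\mathbf 1+\zeta$. If $|\zeta|<1$, the equation $|\zeta+\tau\mathbf 1|^2=1$ has a simple root $\tau\in(0,1/\sqrt m]$. Then $v=\zeta+\tau\mathbf 1$ and $\eta=1-\tau$ satisfy (17), provided that $|\sum_i\zeta_ig_i|<k/2$ and $|\sum_ig_i|<k\sqrt m/2$. By the inequalities of Markov and Chebyshev, these three conditions hold except with probability $Cm\nu+4/k^2$. This is at most $1/4$ for $m\le c/\nu$.

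The root is simple and the inequalities are strict, so the solution persists under small perturbations of $(\Gamma,M)$. For $n$ large in terms of $k$, the vector $\mathbf 1$ is thus exact with probability at least $2/3$ for each of the finitely many $m\le c/\nu$. Hence $m^*\ge cD$, and we let $k\to\infty$. □

## 6 Conclusions

With three or more criteria an unbalanced problem cannot have an exhaustive balance set once an objective has a unique minimizer. For Gaussian linear objectives we have measured how much of the property survives. Equal proportions are attained up to a number of criteria which is, within a squared logarithm, the balance dimension of the feasible set, and this range cannot be narrowed. For a fixed number of criteria and large balance dimension, inequality (15) tells the decision maker which proportions can be expected to be met, before any optimization is carried out.

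Some questions remain open. One is to find a second parameter of $X$ that determines $m^*$ up to a constant factor. Another is whether (15) is still necessary when $m$ grows; Theorem 1 gives only the sufficient direction there. Finally, our proofs use the Gaussian law in an essential way, and other distributions of the objectives will need different arguments.

## References

[1] N. Ardeshir, C. Sanford, and D. Hsu. Support vector machines and linear regression coincide with very high-dimensional features. *Advances in Neural Information Processing Systems*, 34, 2021.

[2] M.C. Campi and S. Garatti. Wait-and-judge scenario optimization. *Mathematical Programming*, 167:155–189, 2018.

[3] Y. Chun. The equal-loss principle for bargaining problems. *Economics Letters*, 26:103–106, 1988.

[4] M. Ehrgott. The balance space approach to multicriteria decision making – involving the decision maker. Technical report, University of Kaiserslautern, Department of Mathematics, 2000.

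[5] E.A. Galperin. Nonscalarized multiobjective global optimization. *Journal of Optimization Theory and Applications*, 75(1):69–85, 1992.

[6] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25:569–590, 2001.

[7] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50:265–289, 1985. See also [8, Chapter 3].

[8] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, Berlin, 1991.

[9] N. Goyal and L. Rademacher. Lower bounds for the average and smoothed number of Pareto optima. arXiv:1107.3876, 2011.

[10] D. Hsu, V. Muthukumar, and J. Xu. On the proliferation of support vectors in high dimensions. In *Proceedings of AISTATS*, 2021.

[11] B. Klartag and R. Vershynin. Small ball probability and Dvoretzky's theorem. *Israel Journal of Mathematics*, 157:193–207, 2007.

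[12] J. Mourtada. Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071, 2026.

[13] G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. *Annals of Probability*, 46:1441–1454, 2018.

[14] G. Paouris and P. Valettas. Variance estimates and almost Euclidean structure. arXiv:1703.10244, 2017.

[15] A.E. Roth. An impossibility result concerning $n$-person bargaining games. *International Journal of Game Theory*, 8:129–132, 1979.

[16] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6:587–600, 1996.

[17] V.A. Zalgaller. On $k$-directions which are singular for a convex body $F$ in $R^n$. *Zapiski Nauchnykh Seminarov LOMI*, 27:67–72, 1972.
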